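\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tR}{\widetilde{\mathcal{R}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{An Exact Robust Condition for Supervised Contrastive Losses against Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wrong labels create wrong positive pairs in supervised contrastive learning. Cui, Zhang, Liu and Wang showed that a single-positive contrastive loss tolerates symmetric label noise on balanced classes if its risk on independent samples is constant. We replace this sufficient condition by a necessary and sufficient one. It covers every class prior, every transition matrix and, for $C\ge4$ classes, any number of positives and negatives. For single-positive losses it covers every $C\ge2$. Apart from trivial cases, a loss is noise tolerant exactly when its risk on independent samples is constant, it has only one interaction order, and the noise scales all centered moments of that order by one positive factor. Consequently, class balance is necessary under symmetric noise once $C\ge3$, and no loss in this framework tolerates the usual asymmetric benchmark noise. We also show that SymNCE is not noise tolerant. We then pass to losses on labeled batches. A determinant loss on $2C$ samples tolerates every invertible transition matrix under every prior, and we prove that no smaller batch suffices, even for arbitrarily small noise rates.
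\end{abstract}

\section{Introduction}

Supervised contrastive learning \cite{khosla} trains an encoder by attracting samples that share a label and repelling the others. Since the labels decide which pairs are positive, annotation errors pass directly into the representation. One remedy is to filter the pairs before using them \cite{ortego,li}. Another is to choose a loss whose minimizers do not move when the labels are corrupted. Such a loss is called noise tolerant, and it needs neither clean data nor an estimate of the noise.

The most general guarantee that we know for contrastive losses is due to Cui, Zhang, Liu and Wang \cite{cui}. They introduce the additional risk $\Delta\cR$, the value of a loss when anchor, positives and negatives are all independent. For $C$ balanced classes, symmetric noise of rate $\gamma<(C-1)/C$ and a single positive, they relate the noisy risk $\tR$ to the clean risk $\cR$ by
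\begin{equation}\label{eq:old}
\tR=\lambda^2\cR+(1-\lambda^2)\Delta\cR,\qquad \lambda=1-\frac{C\gamma}{C-1}.
\end{equation}
Their main result \cite[Theorem III.5]{cui} follows: a loss with constant $\Delta\cR$ is noise tolerant. They extend it to a special family of asymmetric noise, again on balanced classes, and use it to design the loss SymNCE.

Three questions remain. Is a constant $\Delta\cR$ necessary? Can the assumptions on the prior and the noise be dropped? What happens when several positives interact, as they do in SymNCE? We answer them with the following contributions.

\begin{itemize}
\item We give a necessary and sufficient condition for noise tolerance at any given prior and transition matrix (Theorem \ref{thm:main}). It holds for all bounded contrastive losses when $C\ge4$, and for single-positive losses when $C\ge2$. The restriction $C\ge4$ in the first case cannot be removed.
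\item We show that a constant $\Delta\cR$ is no longer sufficient when positives interact. In particular, SymNCE can reverse the ranking of two encoders under symmetric noise on balanced classes (Theorem \ref{thm:sym}).
\item Adapting determinant-based mutual information \cite{kong20,xu}, we give a batch loss, DetCon, that is tolerant for every prior and every invertible transition matrix (Theorem \ref{thm:det}). It uses $2C$ samples, and we prove that tolerance to all small noise already requires that many (Theorem \ref{thm:lower}).
\end{itemize}

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:cond} proves the exact condition. Section \ref{sec:det} treats SymNCE and DetCon. Section \ref{sec:incl} places earlier guarantees and losses under the condition. Two longer proofs are deferred to the Appendix.

\section{Related Works}\label{sec:related}

\subsection{Learning with Label Noise}

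\textbf{Symmetric losses.} A classification loss whose sum over the labels is constant tolerates symmetric noise \cite{ghosh}. Lemire Paquin et al.\ \cite{paquin} study how to extract such a loss from an arbitrary one. For two classes, van Rooyen, Menon and Williamson \cite{rooyen} define robustness as preservation of the order of risks and prove that symmetry is also necessary. We adopt their point of view. Their risks are linear in the data distribution, whereas contrastive risks are polynomials of arbitrary degree. Peer loss \cite{liu} obtains robustness by subtracting the loss of independently paired inputs and labels.

\textbf{Determinant methods.} Kong \cite{kong20} introduced determinant-based mutual information (DMI) and estimated its square from $2C$ samples by a product of two determinants. Xu et al.\ \cite{xu} used DMI to train classifiers under an unknown invertible transition matrix. DetCon is a kernel form of these ideas. More recently, Aznag et al.\ \cite{aznag} and Kong \cite{kong26} established limits on polynomial dependence measures that obey the data processing inequality. In particular, \cite{aznag} proves a factorization by the squared determinant, and uniqueness of DMI for small alphabets and sample sizes. The squared determinant and the number $2C$ thus come from that literature. What is new in Theorem \ref{thm:lower} is that they are forced by noise tolerance alone. We assume no data processing inequality, no sign condition and no vanishing at independence.

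\subsection{Supervised Contrastive Learning}

\textbf{Contrastive risks and their minimizers.} Like \cite{cui}, we use the latent class model of Arora et al.\ \cite{arora}. With clean balanced labels, the supervised contrastive loss is minimized when the classes collapse to a regular simplex \cite{graf}, the geometry of neural collapse \cite{papyan}. Class imbalance distorts this geometry \cite{vock}.

\textbf{Guarantees under label noise.} The effect of noisy labels on spectral contrastive learning is analyzed in \cite{cui23}. RINCE \cite{chuang} carries symmetric binary losses over to noisy views. The closest work to ours is \cite{cui}, whose conditions are sufficient only and are proved for losses that average single-positive terms.

\section{Exact Robust Condition for Contrastive Losses}\label{sec:cond}

We first fix the model and expand the risks by interaction order. After three further lemmas, we state and prove the exact condition.

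\subsection{Preliminaries}

\textbf{Notations.} An input $x$ has a clean label $c\in[C]$, where $C\ge2$. The prior $\pi$ of $c$ has positive entries. An encoder $f$ is a measurable map into a Borel set $\mathcal Z\subseteq\RR^d$, usually the unit sphere. We write $\mu_i$ for the law of $f(x)$ given $c=i$, and $\mu=\sum_i\pi_i\mu_i$. The all-ones vector is $\one$, and $e_i$ is a standard basis vector.

\textbf{Label Noise Assumptions.} The noisy label $\tilde c$ follows $\mathrm P(\tilde c=j\mid c=i,x)=Q_{ij}$, where $Q$ is any $C\times C$ stochastic matrix without a zero column. Put
\[
\tilde\pi=Q^\top\pi,\qquad B_{ji}=\mathrm P(c=i\mid\tilde c=j)=\pi_iQ_{ij}/\tilde\pi_j .
\]
The law of $f(x)$ given $\tilde c=j$ is $\tilde\mu_j=\sum_iB_{ji}\mu_i$, and $\sum_j\tilde\pi_j\tilde\mu_j=\mu$. \emph{Symmetric noise} means $Q=\lambda I+(1-\lambda)\one\one^\top/C$ with $0<\lambda<1$, as in \eqref{eq:old}.

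\subsection{Supervised Contrastive Risks under Label Noise}

A \emph{contrastive loss} is a bounded measurable function $\cL(z,z_1^+,\dots,z_M^+,z_1^-,\dots,z_K^-)$ of the embeddings of an anchor, $M$ positives and $K$ negatives. The anchor and the positives are drawn independently from one random class, and the negatives from the whole population. With
\[
\Phi(\nu,\mu)=\int\cL\;d\nu^{\otimes(M+1)}\,d\mu^{\otimes K},
\]
the clean, noisy and additional risks of \cite{cui} are
\[
\cR(f)=\sum_i\pi_i\Phi(\mu_i,\mu),\qquad \tR(f)=\sum_j\tilde\pi_j\Phi(\tilde\mu_j,\mu),\qquad \Delta\cR(f)=\Phi(\mu,\mu).
\]

\begin{definition}\label{def:tol}
A loss is \emph{noise tolerant at $(\pi,Q)$} if, for every data distribution with prior $\pi$ and every class $\mathcal F$ of encoders, each minimizer of $\tR$ over $\mathcal F$ also minimizes $\cR$ over $\mathcal F$.
\end{definition}

This is the guarantee that \eqref{eq:old} provides when $\Delta\cR$ is constant. Considering classes with two elements shows that it is equivalent to
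\begin{equation}\label{eq:order}
\cR(f)>\cR(g)\ \Longrightarrow\ \tR(f)>\tR(g).
\end{equation}
If $c$ is a function of $x$ and the law of $x$ has no atoms, then every tuple of finitely supported laws $(\mu_1,\dots,\mu_C)$ comes from some encoder. Our necessity proofs use only such tuples. They therefore need tolerance on just one such distribution for each prior considered.

For a probability measure $\mu$ and a finite signed measure $v$ of total mass zero, expand
\[
\Phi(\mu+sv,\mu)=\sum_{r=0}^{M+1}s^rH_r(v;\mu).
\]
This is the Hoeffding expansion \cite{hoeffding} in the anchor and the positives. The term $H_r$ is homogeneous of degree $r$ in $v$, and $H_0=\Phi(\mu,\mu)$.

\begin{definition}
An order $r\ge2$ is \emph{active} if $H_r$ is not identically zero. A loss is \emph{informative} if it has an active order, and \emph{pairwise} if it has no active order above $2$.
\end{definition}

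Every loss with $M=1$ is pairwise, and so is every average of single-positive terms.

The noise acts on order $r$ through $r$-th moments. Let $U=\{t\in\RR^C:\pi^\top t=0\}$. For $t\in U$ we have $(Bt)_{\tilde c}=\E[t_c\mid\tilde c]$, and we put
\[
m_r(t)=\sum_i\pi_it_i^r,\qquad \tilde m_r(t)=\sum_j\tilde\pi_j(Bt)_j^r .
\]

\begin{definition}
The pair $(\pi,Q)$ is \emph{$r$-isotropic with factor $\kappa$} if $\kappa>0$ and $\tilde m_r=\kappa m_r$ on $U$.
\end{definition}

\begin{lemma}\label{lem:decomp}
Put $\cR_r=\sum_i\pi_iH_r(\mu_i-\mu;\mu)$ and $\tR_r=\sum_j\tilde\pi_jH_r(\tilde\mu_j-\mu;\mu)$. Then
\[
\cR=\Delta\cR+\sum_{r=2}^{M+1}\cR_r,\qquad \tR=\Delta\cR+\sum_{r=2}^{M+1}\tR_r .
\]
If $(\pi,Q)$ is $r$-isotropic with factor $\kappa$, then $\tR_r=\kappa\cR_r$.
\end{lemma}

\begin{proof}
The terms of order one vanish because $H_1$ is linear and $\sum_i\pi_i(\mu_i-\mu)=\sum_j\tilde\pi_j(\tilde\mu_j-\mu)=0$.

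Let $t^1,\dots,t^{C-1}$ be a basis of $U$. There are signed measures $v_a$ of mass zero with $\mu_i-\mu=\sum_at^a_iv_a$, and then $\tilde\mu_j-\mu=\sum_a(Bt^a)_jv_a$. Comparing coefficients of $\theta$ in $\tilde m_r(\sum_a\theta_at^a)=\kappa m_r(\sum_a\theta_at^a)$ gives
\[
\sum_j\tilde\pi_j\,p\big((Bt^1)_j,\dots,(Bt^{C-1})_j\big)=\kappa\sum_i\pi_i\,p\big(t^1_i,\dots,t^{C-1}_i\big)
\]
for every monomial $p$ of degree $r$. By linearity this also holds for the form $p(s)=H_r(\sum_as_av_a;\mu)$.
\end{proof}

\textbf{Remark.} A loss that is not informative has $\cR=\tR=\Delta\cR$, so its risk ignores the labels. A permutation matrix $Q$ only renames the classes. Tolerance is trivial in both cases.

\subsection{Important Lemmas}

The first lemma reduces identities between risks to finite supports. Call $\int h\,d\nu_1^{\otimes n_1}\cdots d\nu_p^{\otimes n_p}$, with $h$ bounded and measurable, a \emph{polynomial functional} of the probability measures $\nu_1,\dots,\nu_p$. By adding dummy variables, linear combinations of such functionals take the same form. Examples are $H_r(\nu-\nu';\mu)$ and $H_0$ minus a constant.

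\begin{lemma}\label{lem:finite}
A polynomial functional that vanishes on all finitely supported probability measures vanishes identically.
\end{lemma}

\begin{proof}
We may symmetrize $h$ within each of the $p$ blocks. Substitute $\nu_j=\sum_{a=1}^{n_j}w_{ja}\delta_{z_{ja}}$. The result is a polynomial in $w$ that is homogeneous in each block. It therefore vanishes for all positive $w$, and so it is zero. The coefficient of $\prod_{j,a}w_{ja}$ is $h((z_{ja}))\prod_jn_j!$. Hence $h=0$.
\end{proof}

The second lemma turns \eqref{eq:order} into a differential condition.

\begin{lemma}\label{lem:grad}
Let the laws $\mu_1,\dots,\mu_C$ be finitely supported and depend on a parameter in an open subset of an affine space. Suppose that $\cR$ and $\tR$ are differentiable in this parameter, with linearly independent gradients at some point. Then there are encoders $f,g$ with $\cR(f)>\cR(g)$ and $\tR(f)<\tR(g)$.
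\end{lemma}

\begin{proof}
At that point, $\cR$ has derivative $1$ and $\tR$ has derivative $-1$ in some direction. Take a small step in this direction.
\end{proof}

The third lemma describes isotropic noise. Its proof is in Appendix \ref{app:iso}.

\begin{lemma}\label{lem:iso}
Suppose that $Q$ is not a permutation matrix, and let $\kappa>0$.
\begin{enumerate}
\item[(a)] $(\pi,Q)$ is $2$-isotropic with factor $\kappa$ if and only if
\begin{equation}\label{eq:iso2}
\sum_j\frac{Q_{ij}Q_{i'j}}{\tilde\pi_j}=1-\kappa\qquad\text{for all }i\ne i'.
\end{equation}
In this case $\kappa<1$.
\item[(b)] Let $C\ge4$, $r\ge3$ and $(C,r)\ne(4,3)$. Then $(\pi,Q)$ is $r$-isotropic with factor $\kappa$ if and only if, after a permutation of the columns,
\begin{equation}\label{eq:isor}
Q=\lambda I+(1-\lambda)\one\pi^\top\quad\text{with }\lambda^r=\kappa .
\end{equation}
In this case $0<|\lambda|<1$.
\item[(c)] Let $C\ge4$ and $r\ge2$. If $(\pi,Q)$ is $r$-isotropic with factor $\kappa$, then $\kappa\ne1$, and it is not $s$-isotropic with the same factor for any other $s\ge2$.
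\item[(d)] Let $C\ge3$ and $r\ge2$. Symmetric noise is $r$-isotropic if and only if $\pi$ is uniform. The factor is then $\lambda^r$.
\end{enumerate}
\end{lemma}

\subsection{Exact Robust Condition}

\begin{theorem}\label{thm:main}
Let $\cL$ be an informative contrastive loss, let $\pi$ be any prior, and let $Q$ be any transition matrix other than a permutation. Assume that $C\ge4$, or that $\cL$ is pairwise. Then $\cL$ is noise tolerant at $(\pi,Q)$ if and only if the following three conditions hold:
\begin{enumerate}
\item[(i)] there is a constant $A$ with $\Phi(\mu,\mu)=A$ for all $\mu$, that is, $\Delta\cR\equiv A$;
\item[(ii)] $\cL$ has exactly one active order $r$;
\item[(iii)] $(\pi,Q)$ is $r$-isotropic.
\end{enumerate}
If they hold and $\kappa$ is the factor in (iii), then
\begin{equation}\label{eq:affine}
\tR(f)=\kappa\,\cR(f)+(1-\kappa)A\qquad\text{for every }f.
\end{equation}
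\end{theorem}

\begin{proof}
Under (i)--(iii), Lemma \ref{lem:decomp} gives $\cR=A+\cR_r$ and $\tR=A+\kappa\cR_r$. This is \eqref{eq:affine}, which implies \eqref{eq:order}.

Conversely, let $\cL$ be tolerant, and let $r$ be its largest active order. By Lemma \ref{lem:finite} there is a finite set $Z\subseteq\mathcal Z$ such that, on measures supported in $Z$, no active $H_s$ vanishes identically, and $H_0$ is nonconstant if (i) fails. Identify these measures with vectors in $\RR^Z$, and consider the family
\[
\mu_i=\mu+t_iv,\qquad \one^\top\mu=1,\quad \one^\top v=0,\quad t\in U .
\]
Its marginal is $\mu$, and $\tilde\mu_j=\mu+(Bt)_jv$. Therefore
\begin{equation}\label{eq:family}
\cR=H_0(\mu)+\sum_{s=2}^rH_s(v;\mu)\,m_s(t),\qquad
\tR=H_0(\mu)+\sum_{s=2}^rH_s(v;\mu)\,\tilde m_s(t).
\end{equation}
These are polynomials in $(\mu,v,t)$. On a nonempty open set of parameters, all the $\mu_i$ are positive probability vectors. By Lemma \ref{lem:grad}, every $2\times2$ minor of the Jacobian of $(\cR,\tR)$ vanishes on that set, and hence identically.

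\emph{Step 1: there is $\kappa\in\RR$ with $\tilde m_s=\kappa m_s$ for every active $s$.}
If $C=2$, then $r=2$ and $\dim U=1$, so this is clear. Let $C\ge3$. Fix $(\mu,v)$ with $H_s(v;\mu)\ne0$ for every active $s$, and regard \eqref{eq:family} as polynomials in $t$. Write $\partial_1,\dots,\partial_{C-1}$ for the derivatives in linear coordinates on $U$.

A point $t$ of the complexification of $U$ is critical for $m_r$ if and only if $\sum_i\pi_it_i^{r-1}u_i=0$ for all $u\in U$, that is,
\[
t_1^{r-1}=\dots=t_C^{r-1}.
\]
The critical set thus lies in finitely many lines, and it equals $\{0\}$ when $r=2$. Since $C\ge4$, or $C=3$ and $r=2$, its dimension is less than $C-2$. In particular $m_r\ne0$, so $\nabla_t\cR$ has degree exactly $r-1$.

We claim that the polynomials $\partial_a\cR$ have no nonconstant common factor. Each $\partial_am_r$ is either zero or a scalar multiple of the leading form of $\partial_a\cR$. The leading form of a common factor would therefore divide every $\partial_am_r$. Its complex zero set has dimension $C-2$ and would lie in the critical set, which is impossible.

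The identities $\partial_a\cR\,\partial_b\tR=\partial_b\cR\,\partial_a\tR$ give $\nabla_t\tR=\kappa(t)\nabla_t\cR$ for a rational function $\kappa(t)$. Its denominator in lowest terms divides every $\partial_a\cR$, so $\kappa(t)$ is a polynomial. Since $\nabla_t\tR$ has degree at most $r-1$, it is a constant $\kappa$. Comparing homogeneous parts in \eqref{eq:family} completes this step.

\emph{Step 2: conditions (ii) and (iii).}
Fix $(\mu,v)$ with $\mu$ positive and $H_r(v;\mu)\ne0$. All small $t$ give probability vectors $\mu_i$. The risk $\cR$ is nonconstant in these $t$, while $\tR-\kappa\cR$ is constant by Step 1. Thus \eqref{eq:order} forces $\kappa>0$. So $(\pi,Q)$ is $s$-isotropic with the same factor $\kappa$ for every active $s$. Now apply Lemma \ref{lem:iso}(c), or Lemma \ref{lem:iso}(a) in the pairwise case. It follows that $r$ is the only active order and that $\kappa\ne1$.

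\emph{Step 3: condition (i).}
We now have $\cR=H_0+H_rm_r$ and $\tR=H_0+\kappa H_rm_r$. For a derivative $\partial_\mu$ in any direction of the variable $\mu$,
\[
0=\partial_\mu\cR\,\partial_a\tR-\partial_a\cR\,\partial_\mu\tR=(\kappa-1)\,H_r\,\partial_am_r\,\partial_\mu H_0 .
\]
For some $a$, the first three factors are nonzero polynomials. Hence $\partial_\mu H_0=0$, and (i) follows from the choice of $Z$.
\end{proof}

\textbf{Remark.} The sufficiency proof works for every $C$, and it uses (i) only on the encoders being compared. Necessity is derived from tolerance at one fixed $Q$. Thus preserving the order of the risks at a single noise rate already forces the affine law \eqref{eq:affine}.

\begin{corollary}\label{cor:cases}
Under the assumptions of Theorem \ref{thm:main}, the following statements hold.
\begin{enumerate}
\item[(a)] For symmetric noise and uniform $\pi$, the loss is tolerant if and only if (i) and (ii) hold.
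\item[(b)] For symmetric noise, nonuniform $\pi$ and $C\ge3$, the loss is not tolerant.
\item[(c)] For $C=2$, any $\pi$ and any invertible $Q$, the loss is tolerant if and only if (i) holds.
\item[(d)] If two rows of $Q$ have disjoint supports, and $C\ge5$ or the loss is pairwise, then the loss is not tolerant.
\end{enumerate}
\end{corollary}

\begin{proof}
If $C=2$ and $Q$ is invertible, then $m_2$ and $\tilde m_2$ are positive definite forms on a line, so (iii) holds. This proves (c), and (a) for $C=2$. For $C\ge3$, parts (a) and (b) follow from Lemma \ref{lem:iso}(d). In (d), condition \eqref{eq:iso2} would give $\kappa=1$, which is excluded. Condition \eqref{eq:isor} also fails, because the off-diagonal entries of that matrix are positive, so any two of its rows overlap.
\end{proof}

\textbf{Remark.} Every order occurs, and the assumption $C\ge4$ is needed. Take a bounded nonconstant measurable $\varphi$, write $z_0^+=z$, and let
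\[
\cL_r=\prod_{m=0}^{r-1}\big(\varphi(z_m^+)-\varphi(z_{m+1}^-)\big).
\]
Then $\Phi(\nu,\mu)=(\int\varphi\,d(\nu-\mu))^r$, so $\cL_r$ satisfies (i) and (ii). The sum $\cL_2+\cL_4$ satisfies (i) but not (ii), and so it is not tolerant when $C\ge4$. For $C\in\{2,3\}$ and uniform $\pi$, however, $m_4=\frac C2m_2^2$ on $U$. With $t_i=\int\varphi\,d(\mu_i-\mu)$ and symmetric noise, the risks of $\cL_2+\cL_4$ are then $m_2+\frac C2m_2^2$ and $\lambda^2m_2+\frac C2\lambda^4m_2^2$. Both increase strictly in $m_2\ge0$, so this loss is tolerant.

\section{DetCon: A Robust Contrastive Loss for Arbitrary Priors and Noise}\label{sec:det}

We first show that SymNCE fails even for balanced classes and symmetric noise. By Corollary \ref{cor:cases}, no other loss of the same form handles imbalance or general noise when $C\ge4$. We therefore turn to losses that use the full label pattern of a batch.

\subsection{SymNCE Loss Function is Non-Robust}

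SymNCE \cite{cui} is the sum of
\begin{align*}
\cL_{\mathrm{InfoNCE}}&=-\frac1M\sum_m\log\frac{e^{z^\top z_m^+}}{e^{z^\top z_m^+}+\sum_ke^{z^\top z_k^-}},&
\cL_{\mathrm{RevNCE}}&=\frac1K\sum_kz^\top z_k^--\log\Big(\frac1M\sum_me^{z^\top z_m^+}\Big).
\end{align*}
Let $\mathcal Z$ be the unit sphere, with $d\ge2$. Subtract $\log K$ and let $M,K\to\infty$, as in \cite{wang,cui}. By the law of large numbers and bounded convergence, $\Phi$ tends to
\[
\Phi^{\lim}(\nu,\mu)=\E_{z\sim\nu}\bigg[\E_{z'\sim\mu}z^\top z'-\E_{z'\sim\nu}z^\top z'-\log\frac{\E_{z'\sim\nu}e^{z^\top z'}}{\E_{z'\sim\mu}e^{z^\top z'}}\bigg].
\]
We have $\Phi^{\lim}(\mu,\mu)=0$, from which \cite{cui} concludes that SymNCE is tolerant. But RevNCE is not an average of single-positive terms, so \eqref{eq:old} does not apply to it.

\begin{theorem}\label{thm:sym}
Let $C\ge2$, let $\pi$ be uniform, and fix any symmetric noise. SymNCE is not noise tolerant in the limit form, nor for any sufficiently large $M$ and $K$.
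\end{theorem}

\begin{proof}
Take unit vectors $p,q$ with $p^\top q=1-a$, where $0<a<2$. For $|\theta|<1$ let $\nu_\theta=\frac{1+\theta}2\delta_p+\frac{1-\theta}2\delta_q$. Set $\mu_1=\nu_\theta$, $\mu_2=\nu_{-\theta}$, and $\mu_i=\nu_0$ for $i\ge3$. Then $\mu=\nu_0$, and the noise replaces $\theta$ by $\lambda\theta$. The limit risks are $-\frac2CS(a,\theta)$ and $-\frac2CS(a,\lambda\theta)$, where, with $\omega=\tanh(a/2)$,
\begin{align*}
S(a,\theta)&=\frac{a\theta^2}2+\frac{1+\theta}2\log(1+\theta\omega)+\frac{1-\theta}2\log(1-\theta\omega)=b_2(a)\theta^2+b_4(a)\theta^4+O(\theta^6),\\
b_2&=\frac a2+\omega-\frac{\omega^2}2=a+O(a^2),\qquad b_4=\frac{\omega^3}3-\frac{\omega^4}4=\frac{a^3}{24}+O(a^4).
\end{align*}
All these functions are analytic. The Jacobian determinant of $(a,\theta)\mapsto(S(a,\theta),S(a,\lambda\theta))$ is
\[
2(\lambda^2-\lambda^4)\,(b_2b_4'-2b_2'b_4)\,\theta^5+O(\theta^7),
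\]
and $b_2b_4'-2b_2'b_4=a^3/24+O(a^4)$. The determinant is thus nonzero if we choose $a$ small and then $\theta>0$ small. Lemma \ref{lem:grad} gives two encoders whose order is strictly reversed. The two strict inequalities persist for all large $M$ and $K$.
\end{proof}

\textbf{Remark.} The failure is the one described by condition (ii). Orders $2$ and $4$ are both present, and the noise shrinks them by different factors.

\subsection{Determinant Contrastive Loss (DetCon)}

A \emph{batch loss of size $n$} is a bounded measurable function of $n$ labeled embeddings $(z_a,y_a)$ that is unchanged when the classes are renamed. Equivalently, it sees the labels only through the mask of positive pairs. Its risks $\cR$ and $\tR$ are its expectations over $n$ independent copies of $(f(x),c)$ and of $(f(x),\tilde c)$. Definition \ref{def:tol}, the equivalent form \eqref{eq:order} and Lemma \ref{lem:grad} apply unchanged. A batch loss is \emph{informative} if $\cR$ is not determined by the marginals $\mu$ and $\pi$.

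Let $k$ be a bounded measurable similarity function. Split a batch of size $2C$ into halves $(z_a,y_a)_{a\in[C]}$ and $(z'_b,y'_b)_{b\in[C]}$. Following the two-determinant estimator of \cite{kong20}, we multiply the determinant of the mask by that of the similarity matrix:
\[
\cL_{\mathrm{DetCon}}=-\det\big[\mathbb I\{y_a=y'_b\}\big]_{a,b\in[C]}\cdot\det\big[k(z_a,z'_b)\big]_{a,b\in[C]} .
\]
On the unit sphere we use the unit vectors $\phi(z)=(1,\sqrt{C-1}\,z)/\sqrt C$. Let $\Psi_f$ have columns $\psi_i=\int\phi\,d\mu_i$, and put $V(f)=\det(\Psi_f^\top\Psi_f)^{1/2}$.

\begin{theorem}\label{thm:det}
For every $\pi$ and $Q$, DetCon satisfies $\tR=\det(Q)^2\,\cR$. It is therefore noise tolerant whenever $Q$ is invertible.

If $k(z,z')=\phi(z)^\top\phi(z')$, then $\cR(f)=-(C!\prod_i\pi_i)^2\,V(f)^2$ and $V(f)\le1$. Equality holds if and only if each $\mu_i$ is a point mass and the $C$ points have pairwise inner products $-1/(C-1)$.
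\end{theorem}

\begin{proof}
The mask has two equal rows or columns unless each half contains every label once. This event has probability $(C!\prod_i\pi_i)^2$. Reordering a half changes both determinants by the same sign, so on this event we may assume $y_i=y_i'=i$. Each term of the second determinant is then a product of independent factors. Hence
\[
\cR=-(C!)^2\det\Gamma,\qquad \Gamma_{ij}=\pi_i\pi_j\iint k\,d\mu_i\,d\mu_j .
\]
Since $\tilde\pi_j\tilde\mu_j=\sum_iQ_{ij}\pi_i\mu_i$, the noise replaces $\Gamma$ by $Q^\top\Gamma Q$. This proves the first claim.

For the stated $k$ we have $\Gamma=\diag(\pi)\Psi_f^\top\Psi_f\diag(\pi)$. Hadamard's inequality gives $V(f)\le\prod_i\|\psi_i\|\le1$, and $V(f)=1$ exactly when the $\psi_i$ are orthonormal. Finally, $\|\psi_i\|=1$ exactly when $\mu_i$ is a point mass, and $\phi(z)^\top\phi(z')=0$ exactly when $z^\top z'=-1/(C-1)$.
\end{proof}

\textbf{Remark.} Suppose that $\mathcal F$ contains an encoder that collapses the clean classes to a regular simplex centered at the origin. Then every minimizer of the noisy DetCon risk does so too, for every prior and every invertible $Q$.

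The next theorem shows that the batch size of DetCon is optimal. Its proof is in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $C\ge2$ and $0<\varepsilon<1/2$. Suppose that an informative batch loss of size $n$ is noise tolerant for every prior and every $Q$ with $\min_iQ_{ii}>1-\varepsilon$. Then $n\ge2C$. If $n=2C$, then for every $\pi$ and $Q$ the difference $\tR(f)-\det(Q)^2\cR(f)$ does not depend on $f$.
\end{theorem}

\textbf{Remark.} For symmetric noise alone, four samples suffice under every prior. The loss
\[
-\mathbb I\{y_1=y_2\}\big(k(z_1,z_2)-k(z_1,z_4)-k(z_3,z_2)+k(z_3,z_4)\big)
\]
has risk $-\sum_i\pi_i^2\iint k\,d(\mu_i-\mu)^{\otimes2}$. For positive definite $k$, this is minus the Hilbert--Schmidt independence criterion \cite{gretton}. Symmetric noise gives $\tilde\pi_i(\tilde\mu_i-\mu)=\lambda\pi_i(\mu_i-\mu)$, the centering identity behind peer loss \cite{liu}. Hence $\tR=\lambda^2\cR$.

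\subsection{Empirical Form of DetCon}

A random batch of size $2C$ rarely contains every label twice, but the average over all batches has a closed form. Given $N$ independent noisy samples $(x_a,\tilde y_a)$, put $\widehat\Psi_f=\frac1N\sum_a\phi(f(x_a))e_{\tilde y_a}^\top$. By the computation above, the risk under the empirical distribution is $-(C!)^2\det(\widehat\Psi_f^\top\widehat\Psi_f)$. Although $\det Q$ can be exponentially small in $C$, it cancels from the estimation error.

\begin{theorem}\label{thm:emp}
Let $Q$ be invertible, and let $\hat f$ maximize $\det(\widehat\Psi_f^\top\widehat\Psi_f)$ over a countable class $\mathcal F$. For $0<\delta<1$ and independent uniform signs $\sigma_a$, put
\[
\mathfrak R_N=\E\sup_{f\in\mathcal F}\Big\|\frac1N\sum_a\sigma_a\phi(f(x_a))e_{\tilde y_a}^\top\Big\|_F,\qquad
\eta=\Big(2\mathfrak R_N+\sqrt{\tfrac{2\log(1/\delta)}N}\Big)\sum_i\frac{\|Q^{-1}e_i\|}{\pi_i}.
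\]
With probability at least $1-\delta$, we have $V(\hat f)\ge\sup_{f\in\mathcal F}V(f)-2(e^\eta-1)$.
\end{theorem}

\begin{proof}
We have $\E\widehat\Psi_f=\Psi_f\diag(\pi)Q$. By symmetrization, $\sup_f\|\widehat\Psi_f-\E\widehat\Psi_f\|_F$ has mean at most $2\mathfrak R_N$. Changing one sample changes it by at most $2/N$. By McDiarmid's inequality, it is at most $2\mathfrak R_N+\sqrt{2\log(1/\delta)/N}$ with probability at least $1-\delta$.

On this event, for every $f$, the matrix $\widehat\Psi_fQ^{-1}\diag(\pi)^{-1}$ has columns $\psi_i+\epsilon_i$ with $\sum_i\|\epsilon_i\|\le\eta$. Let $\widehat V(f)$ be the norm of their exterior product. It is a fixed positive multiple of $\det(\widehat\Psi_f^\top\widehat\Psi_f)^{1/2}$, so $\hat f$ maximizes it. Expanding the exterior product and using $\|\psi_i\|\le1$ gives
\[
|\widehat V(f)-V(f)|\le\prod_i(1+\|\epsilon_i\|)-1\le e^\eta-1 .
\]
Apply this bound to $\hat f$ and to an arbitrary $f\in\mathcal F$.
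\end{proof}

\section{Earlier Results under the Exact Condition}\label{sec:incl}

\subsection{The Sufficient Conditions of Cui et al.}

Theorem III.5 of \cite{cui} is the sufficiency half of Corollary \ref{cor:cases}(a) for $r=2$. The asymmetric result of \cite{cui} assumes that $\pi$ and $\tilde\pi$ are uniform and that distinct rows of $Q$ have a common inner product $c_2$. This is the special case of \eqref{eq:iso2} with $\kappa=1-Cc_2$.

The asymmetric noise in the experiments of \cite{cui} is of another kind. On CIFAR-10, frogs and ships never receive the same noisy label. On CIFAR-100, neither do classes from different superclasses. By Corollary \ref{cor:cases}(d), no informative loss of the form in Section \ref{sec:cond} tolerates this noise, for any $M$ and $K$. For flip rates below $1/2$ these matrices are strictly diagonally dominant, hence invertible, so DetCon does tolerate them.

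\subsection{InfoNCE and RINCE}

Let $\mathcal Z$ be the unit sphere, let $K\ge1$, and suppose that $Q$ is not a permutation.

InfoNCE is pairwise. It is informative, because $\cR<\Delta\cR$ when one class is mapped to a point and all others to a second point. By exchangeability, its additional risk is
\[
\E\Big[\log\sum_{k=0}^Ke^{s_k}-\frac1{K+1}\sum_{k=0}^Ks_k\Big],\qquad s_k=z^\top z_k,
\]
where $z,z_0,\dots,z_K$ are independent with law $\mu$. This equals $\log(K+1)$ for a point mass. By Jensen's inequality it is strictly larger for a two-point law. That InfoNCE violates (i) was observed in \cite{cui} for the limit form. Since (i) is necessary, we can now conclude that InfoNCE is not tolerant at any such $(\pi,Q)$, for any finite $M$ and $K$.

RINCE, in the form used in \cite{cui}, is $-(1-\alpha)e^{z^\top z^+}+\alpha\sum_ke^{z^\top z_k^-}$. For $0<\alpha<1$ it is pairwise and informative, and $\Delta\cR=((K+1)\alpha-1)\iint e^{z^\top z'}d\mu\,d\mu$. It is therefore tolerant if and only if $\alpha=1/(K+1)$ and \eqref{eq:iso2} holds with $\kappa>0$. The weight found in \cite{cui} is thus the only possible one in this range.

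\section{Conclusion}

We determined exactly when a supervised contrastive loss is noise tolerant, for any prior and any transition matrix. The known condition on the additional risk is necessary, and it must be joined by one condition on the interaction order and one on the noise. Tolerance to all invertible noise is possible for batch losses, and the smallest batch size is $2C$.

Our results have three limitations. For two or three classes, we have not classified losses with an active order above $2$. Our negative results concern tolerance over all hypothesis classes, so a loss that fails the condition may still have the right minimizer in a particular class and may work well in practice. Finally, the noise is independent of the input given the class, and we report no experiments on DetCon.

\begin{thebibliography}{99}
\bibitem{khosla} P. Khosla et al., ``Supervised contrastive learning,'' in \emph{NeurIPS}, 2020.
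\bibitem{ortego} D. Ortego, E. Arazo, P. Albert, N. E. O'Connor, and K. McGuinness, ``Multi-objective interpolation training for robustness to label noise,'' in \emph{CVPR}, 2021.
\bibitem{li} S. Li, X. Xia, S. Ge, and T. Liu, ``Selective-supervised contrastive learning with noisy labels,'' in \emph{CVPR}, 2022.
\bibitem{cui} J. Cui, Y.-G. Zhang, H. Liu, and Y. Wang, ``An inclusive theoretical framework of robust supervised contrastive loss against label noise,'' arXiv:2501.01130, 2025.
\bibitem{kong20} Y. Kong, ``Dominantly truthful multi-task peer prediction with a constant number of tasks,'' in \emph{SODA}, 2020.
\bibitem{xu} Y. Xu, P. Cao, Y. Kong, and Y. Wang, ``$\mathcal L_{\mathrm{DMI}}$: An information-theoretic noise-robust loss function,'' arXiv:1909.03388, 2019.
\bibitem{ghosh} A. Ghosh, H. Kumar, and P. S. Sastry, ``Robust loss functions under label noise for deep neural networks,'' in \emph{AAAI}, 2017.
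\bibitem{paquin} A. Lemire Paquin, B. Chaib-Draa, and P. Gigu\`ere, ``Symmetrization of loss functions for robust training of neural networks in the presence of noisy labels,'' arXiv:2605.20347, 2026.
\bibitem{rooyen} B. van Rooyen, A. K. Menon, and R. C. Williamson, ``Sparse robust classification via the kernel mean,'' arXiv:1506.01520.
\bibitem{liu} Y. Liu and H. Guo, ``Peer loss functions: Learning from noisy labels without knowing noise rates,'' in \emph{ICML}, 2020.
\bibitem{aznag} A. Aznag, R. Bowers, R. Cummings, J. Hartline, M. vonAllmen, and B. Waggoner, ``Sample complexity of peer prediction,'' arXiv:2608.16838, 2026.
\bibitem{kong26} Y. Kong, ``Limits of finite-sample dependence measures under data processing inequality,'' arXiv:2606.14225, 2026.
\bibitem{arora} S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis, and N. Saunshi, ``A theoretical analysis of contrastive unsupervised representation learning,'' in \emph{ICML}, 2019.
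\bibitem{graf} F. Graf, C. Hofer, M. Niethammer, and R. Kwitt, ``Dissecting supervised contrastive learning,'' in \emph{ICML}, 2021.
\bibitem{papyan} V. Papyan, X. Y. Han, and D. L. Donoho, ``Prevalence of neural collapse during the terminal phase of deep learning training,'' \emph{PNAS}, vol.~117, 2020.
\bibitem{vock} R. Vock, E. Duchesnay, and B. Dufumier, ``A unified geometric framework for weighted contrastive learning,'' arXiv:2605.13943, 2026.
\bibitem{cui23} J. Cui, W. Huang, Y. Wang, and Y. Wang, ``Rethinking weak supervision in helping contrastive learning,'' in \emph{ICML}, 2023.
\bibitem{chuang} C.-Y. Chuang et al., ``Robust contrastive learning against noisy views,'' in \emph{CVPR}, 2022.
\bibitem{hoeffding} W. Hoeffding, ``A class of statistics with asymptotically normal distribution,'' \emph{Ann. Math. Statist.}, vol.~19, 1948.
\bibitem{wang} T. Wang and P. Isola, ``Understanding contrastive representation learning through alignment and uniformity on the hypersphere,'' in \emph{ICML}, 2020.
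\bibitem{gretton} A. Gretton, O. Bousquet, A. Smola, and B. Sch\"olkopf, ``Measuring statistical dependence with Hilbert--Schmidt norms,'' in \emph{ALT}, 2005.
\bibitem{kruskal} J. B. Kruskal, ``Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics,'' \emph{Linear Algebra Appl.}, vol.~18, 1977.
\bibitem{sb} N. D. Sidiropoulos and R. Bro, ``On the uniqueness of multilinear decomposition of $N$-way arrays,'' \emph{J. Chemometrics}, vol.~14, 2000.
\end{thebibliography}

\appendices

\section{Proofs Related to Section \ref{sec:cond}}\label{app:iso}

We use the following case of Kruskal's uniqueness theorem \cite{kruskal}, in the form for higher orders given in \cite{sb}. Let $r\ge3$, and let $a_1,\dots,a_C$ be real vectors of which any $\ell$ are linearly independent, where $r\ell\ge2C+r-1$. If all $w_i\ne0$, then $\sum_iw_ia_i^{\otimes r}$ has tensor rank $C$, and every expression of it as a sum of $C$ rank-one tensors consists of the same terms, up to order.

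\begin{proof}[Proof of Lemma \ref{lem:iso}]
We begin with two observations. First, the rows of $Q$ do not have pairwise disjoint supports, since otherwise $Q$ would be a permutation matrix. Second, for $C\ge3$ and $r\ge2$, the functions $t_1^r,\dots,t_C^r$ are linearly independent on $U$. Indeed, $\sum_i\alpha_it_i^r=0$ on $U$ implies $\sum_i\alpha_it_i^{r-1}u_i=0$ for all $t,u\in U$. Choosing $t$ and $u$ with supports $\{i,j\}$ and $\{i,l\}$, for distinct $i,j,l$, gives $\alpha_i=0$.

(a) We have $\tilde m_2(t)=t^\top Wt$, where $W_{ii'}=\pi_i\pi_{i'}\sum_jQ_{ij}Q_{i'j}/\tilde\pi_j$. The symmetric matrix
\[
D=W-\kappa\diag(\pi)-(1-\kappa)\pi\pi^\top
\]
satisfies $D\one=0$, and $t^\top Dt=\tilde m_2(t)-\kappa m_2(t)$ on $U$. Since $\RR^C=U\oplus\RR\one$, isotropy is equivalent to $D=0$. Since $D\one=0$, this is equivalent to the vanishing of the off-diagonal entries, which is \eqref{eq:iso2}. Two rows of $Q$ overlap, so $1-\kappa>0$.

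(b) If \eqref{eq:isor} holds, then $\tilde\pi=\pi$ and $Bt=\lambda t$ on $U$. Thus $\tilde m_s=\lambda^sm_s$ for every $s$.

Conversely, consider the linear forms $a_i(t)=t_i$ and $b_j(t)=(Bt)_j$ on $U$. Up to scaling, the only linear relation among the $a_i$ is $\sum_i\pi_ia_i=0$, so any $C-1$ of them are independent. Isotropy says that
\[
\sum_j\tilde\pi_jb_j^{\otimes r}=\kappa\sum_i\pi_ia_i^{\otimes r}.
\]
The inequality $r(C-1)\ge2C+r-1$ holds for $C=4$, $r\ge4$, and for $C\ge5$, $r\ge3$. By Kruskal's theorem, after permuting the noisy labels we have $b_j=\beta_ja_j$ with $\tilde\pi_j\beta_j^r=\kappa\pi_j$.

The relation $\sum_j\tilde\pi_jb_j=0$ gives $\tilde\pi_j\beta_j=\lambda\pi_j$ for some $\lambda\ne0$. So the $\beta_j$ share their sign and satisfy $\beta_j^{r-1}=\kappa/\lambda$, which makes them equal. Summing over $j$ gives $\beta_j=\lambda$, and then $\tilde\pi=\pi$ and $\kappa=\lambda^r$. Since $B$ acts as $\lambda$ on $U$ and fixes $\one$, we get $B=\lambda I+(1-\lambda)\one\pi^\top$. Now $Q_{ij}=\pi_jB_{ji}/\pi_i$ yields \eqref{eq:isor}.

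The entries of $Q$ are nonnegative and $\min_i\pi_i\le1/4$, so $-1/3\le\lambda\le1$. Finally, $\lambda\ne1$ because $Q$ is not a permutation.

(c) We first show that $\kappa\ne1$. By (a) and (b), only $(C,r)=(4,3)$ remains. Suppose that $\tilde m_3=m_3$. Choose $i$ with $p=\pi_i\le1/4$, and put $u=e_i-p\one\in U$ and $w=\mathrm P(c=i\mid\tilde c)$. The polynomial $(w-p)^3-w(w-1)(w+1-3p)$ is affine in $w$. Both $w$ and $\mathbb I\{c=i\}$ have mean $p$, so
\[
0=\tilde m_3(u)-m_3(u)=\E\big[w(w-1)(w+1-3p)\big].
\]
The integrand is negative for $0<w<1$. Hence $w\in\{0,1\}$, that is, $w=\mathbb I\{c=i\}$ almost surely.

Choose $t\in U$ with distinct entries and $t_i=0$, and put $\tilde t=\E[t_c\mid\tilde c]$. Both $t_c$ and $\tilde t$ vanish on $\{c=i\}$. Differentiating $\tilde m_3=m_3$ at $t$ in the direction $u$ gives $-p\,\E[\tilde t^2]=-p\,\E[t_c^2]$. Therefore $\tilde t=t_c$ almost surely, and $c$ is a function of $\tilde c$. The rows of $Q$ then have disjoint supports, a contradiction.

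Next suppose that orders $r>s\ge2$ are isotropic with the same factor $\kappa$. If (b) applies to $r$, then $\lambda^sm_s=\tilde m_s=\lambda^rm_s$. This is impossible, since $m_s\ne0$ and $0<|\lambda|<1$.

There remains the case $C=4$, $r=3$, $s=2$. Let $1,\xi_1,\xi_2,\xi_3$ be an orthonormal basis of the functions of a random variable with exactly four values. Applying Parseval's identity to both sides of $\langle\xi_1\xi_2,\xi_1\xi_2\rangle=\langle\xi_1^2,\xi_2^2\rangle$ gives
\begin{equation}\label{eq:parseval}
\sum_{a=1}^3\Big(\E[\xi_1\xi_2\xi_a]^2-\E[\xi_1^2\xi_a]\,\E[\xi_2^2\xi_a]\Big)=1 .
\end{equation}
Take such a basis for $c$, and put $\tilde\xi_a=\kappa^{-1/2}\E[\xi_a\mid\tilde c]$. By $2$-isotropy and polarization, $1,\tilde\xi_1,\tilde\xi_2,\tilde\xi_3$ is such a basis for $\tilde c$. By $3$-isotropy, the joint third moments of the $\tilde\xi_a$ are $\kappa^{-1/2}$ times those of the $\xi_a$. Applying \eqref{eq:parseval} to both bases gives $\kappa=1$, which we have excluded.

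(d) For symmetric noise and $t\in U$, we have $(Bt)_j=\lambda\pi_jt_j/\tilde\pi_j$. By the second observation, $r$-isotropy is equivalent to $\lambda^r(\pi_j/\tilde\pi_j)^{r-1}=\kappa$ for all $j$. This holds if and only if $\tilde\pi=\pi$ and $\kappa=\lambda^r$. Since $\tilde\pi=\lambda\pi+(1-\lambda)\one/C$, we have $\tilde\pi=\pi$ exactly when $\pi$ is uniform.
\end{proof}

\section{Proofs Related to Section \ref{sec:det}}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $F(J)$ for the risk when embedding and label have joint law $J$. The difference $F(J)-F(\mu\otimes\pi)$ is a nonzero polynomial functional of $J$. By Lemma \ref{lem:finite}, it remains nonzero when the embeddings are restricted to some finite set $Z$.

We regard $J$ as a matrix in $\RR^{Z\times C}$, with $\mu=J\one$ and $\pi^\top=\one^\top J$. Then $F$ is a homogeneous polynomial of degree $n$, and the noisy risk is $F(JQ)$. Fix a positive probability vector $\mu_0$ on $Z$, and put
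\[
G(J)=F(J)-F(\mu_0\one^\top J).
\]
The subtracted term depends only on the prior, so \eqref{eq:order} holds with $G(J)$ and $G(JQ)$ as the two risks. The polynomial $G$ is nonzero, homogeneous of degree $n$, and invariant under column permutations. Also $G(\mu_0p^\top)=0$ for every $p\in\RR^C$.

Let $\mathcal Q=\{Q\in\RR^{C\times C}:Q\one=\one\}$. Call $Q$ \emph{small} if it is stochastic with $\min_iQ_{ii}>1-\varepsilon$. The small matrices have nonempty interior in $\mathcal Q$.

\emph{Step 1: $G(JP)=0$ for all $J$ and all singular $P\in\mathcal Q$.}
Let $\mathcal A_\pi=\{J:\one^\top J=\pi^\top\}$. By informativeness, there is a nonempty open set of priors $\pi$ for which the restriction of $G$ to $\mathcal A_\pi$ is not a function of $J\one$. Fix such a prior, and put $G_Q(J)=G(JQ)$ on $\mathcal A_\pi$. By Lemma \ref{lem:grad}, the gradients of $G$ and $G_Q$ on $\mathcal A_\pi$ are linearly dependent for positive $J$ and small $Q$. This is a polynomial condition, so it holds for all $J\in\mathcal A_\pi$ and all $Q\in\mathcal Q$.

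Choose $w\ne0$ with $w^\top P=0$. Then $w^\top\one=w^\top P\one=0$. The function $G_P$ is constant along every direction $vw^\top$ with $\one^\top v=0$. Suppose that $G_P$ is nonconstant on $\mathcal A_\pi$. On a dense set the gradients of $G$ and $G_P$ are both nonzero, and there the gradient of each $G_Q$ is a multiple of that of $G_P$. Hence every $G_Q$ is constant along the directions $vw^\top$.

Let $w'\ne0$ satisfy $\one^\top w'=0$. Since $\RR^C=\RR\pi\oplus\one^\perp$, there is an invertible $Q$ whose transpose fixes $\pi$, preserves $\one^\perp$, and sends $w$ to $w'$. This $Q$ lies in $\mathcal Q$, and $J\mapsto JQ$ maps $\mathcal A_\pi$ onto itself. So $G$ is constant along $vw'^\top$ on $\mathcal A_\pi$. These directions span the matrices with zero row and column sums. Thus $G$ is a function of $J\one$ on $\mathcal A_\pi$, contrary to the choice of $\pi$.

Therefore $G_P$ is constant on $\mathcal A_\pi$, with value $G(\mu_0\pi^\top P)=0$. The positive multiples of these sets $\mathcal A_\pi$ cover an open set of matrices. By homogeneity, the polynomial $G(JP)$ vanishes for all $J$.

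\emph{Step 2: $G$ and $\nabla G$ vanish at every matrix with linearly dependent columns.}
Let $J$ be a positive probability matrix with $G(J)\ne0$, and let $\pi$ be its prior. Comparing $J$ with $\mu_0\pi^\top$ in \eqref{eq:order} shows that $G(JQ)$ has the same strict sign as $G(J)$ for every small $Q$. The matrix $JQ$ is again a positive probability matrix. So the sign is preserved by every product of small matrices and permutation matrices.

Put $\zeta=e_1-e_2$ and $S_s=I-\frac{1-s}2\zeta\zeta^\top$. Then $S_sS_{s'}=S_{ss'}$, the matrix $S_{-1}$ is a transposition, and $S_s$ is small for $s\le1$ close to $1$. Hence $S_s$ is such a product whenever $0<|s|\le1$. For small $Q$, the polynomial $s\mapsto G(JS_sQ)$ therefore has constant sign on $0<|s|\le1$. It vanishes at $s=0$ by Step 1, so
\begin{equation}\label{eq:double}
G(JS_sQ)=O(s^2)\qquad(s\to0).
\end{equation}
The coefficients of $s^0$ and $s^1$ are polynomial in $(J,Q)$ and homogeneous in $J$. Thus \eqref{eq:double} holds for all $J$ and all $Q\in\mathcal Q$.

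Let $u\notin\RR\one$. Choose an invertible $Q$ with $Q\one=\one$ and $Qu=\zeta$, and put $w=Q^\top\zeta/2$. Then $w^\top u=1$ and $Q^{-1}S_sQ=I-(1-s)uw^\top$. Let $J_0$ belong to the subspace $L_u=\{J:Ju=0\}$, and let $b\in\RR^Z$. Applying \eqref{eq:double} to $J=(J_0+bw^\top)Q^{-1}$ gives
\[
G(J_0+s\,bw^\top)=O(s^2).
\]
So $G$ vanishes on $L_u$, and its derivatives in the directions $bw^\top$ vanish there too. These directions and $L_u$ span $\RR^{Z\times C}$, so $\nabla G=0$ on $L_u$. The case $u=\one$ follows by continuity, since each $J\in L_\one$ is the limit of $J(I-uu^\top/\|u\|^2)\in L_u$ as $u\to\one$.

\emph{Step 3: counting degrees.}
Let $T$ be any invertible $C\times C$ matrix. By Step 2, the polynomial $J\mapsto G(JT)$ and its gradient vanish whenever a column of $J$ is zero. Each of its monomials therefore has degree at least $2$ in each of the $C$ columns. Since $G\ne0$, we conclude that $n\ge2C$.

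If $n=2C$, all these degrees equal $2$. Then $G(JDT)=\det(D)^2G(JT)$ for every diagonal $D$, and hence $G(JT^{-1}DT)=\det(D)^2G(J)$. The real diagonalizable matrices contain an open set, so $G(JQ)=\det(Q)^2G(J)$ for every matrix $Q$. Thus $\tR-\det(Q)^2\cR$ is constant over all laws on $Z$ with a given prior. The same argument applies to every finite set containing $Z$, and necessarily gives the same constant. Lemma \ref{lem:finite}, applied to $\mu_1,\dots,\mu_C$, extends the identity to all encoders.
\end{proof}

\end{document}
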